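# The Minimax Sample Complexity of Dominant Arm Identification: A Doubly Logarithmic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An arm with nearly the largest mean can be found among $K$ arms without paying for a union bound. The dominance score of Sim and Kim (2026) instead ranks each arm against the lower envelope of all the reward distribution functions, so even a clearly suboptimal arm can decide which arm is best. We determine the cost of this criterion for arbitrary reward distributions. Finding an $\epsilon$-optimal arm with probability $1-\delta$ takes
$$\Theta\Big(\frac{K}{\epsilon^{2}}\Big(\log\frac1\delta+\log\log\min\{K,1/\epsilon\}\Big)\Big)$$
samples in the worst case. Thus the $\log K$ overhead of uniform sampling can be reduced exponentially but cannot be removed. The upper bound follows from a general theorem on selecting among averages of minima over shared arms. Its algorithm corrects inexpensive estimates in an order determined by an optimal design. The same method shows that the worst-case noisy query complexity of DNF formulas with $M$ terms on $n$ variables is $\Theta(n\log\log M)$.

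## 1 Introduction

A basic fact of pure exploration is that adaptivity removes the union bound. Uniform sampling finds an arm whose mean is within $\epsilon$ of the best using $O(K\epsilon^{-2}\log(K/\delta))$ pulls. Median elimination uses $O(K\epsilon^{-2}\log(1/\delta))$ pulls (Even-Dar et al., 2006), which is optimal (Mannor and Tsitsiklis, 2004). The saving is possible because a discarded arm has no effect on the values of the others.

Criteria that compare an arm with its competitors lack this property. For reward CDFs $F_1,\dots,F_K$, Sim and Kim (2026) proposed the dominance score
$$D_a=\int G\,dF_a,\qquad G:=\min_{k\in[K]}F_k .$$
Their aim was a distributional criterion that is as cheap to learn as the mean. Uniform sampling again succeeds with $O(K\epsilon^{-2}\log(K/\delta))$ pulls, and their lower-bound instances require $\Omega(K\epsilon^{-2}\log(1/\delta))$. We show that neither rate is the right one.

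The following example explains the answer. Divide half of the arms into $2b$ groups, and let $b-1$ of the groups each hide one arm whose CDF is slightly lowered. The other arms are the contenders. Each contender can be positioned so that its score drops exactly when a prescribed union of $b+1$ groups contains a lowered arm. Finding the one unaffected contender means locating every affected group, which costs a factor $\log b$. There are fewer than $4^b$ unions, so $b$ can be of order $\log K$.

The harder part is to show that nothing worse can happen. With only $O(\epsilon^{-2}\log\log K)$ pulls per arm, a fraction $1/\mathrm{polylog}\,K$ of the estimated CDFs may be wrong. These errors can promote a long sequence of false leaders, and we cannot afford a fresh pass over the arms to refute each one. We find an order for re-examining the arms in which all the refutations together visit only $O(K/\log K)$ arms.

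The paper makes four contributions.

- We prove a lower bound with a doubly logarithmic term, which separates dominant arm identification from best-arm identification (Theorem 2).
- We give an algorithm that selects among any number of weighted averages of $M$ minima over shared arms, with overhead $\log\log M$ (Theorem 8).
- We deduce a matching upper bound for the dominance score, with no assumption on the distributions and no relation between $K$ and $\epsilon$ (Theorem 9). We also obtain exact identification without a $\log K$ factor (Corollary 10).
- We determine the worst-case cost of bottleneck identification (Corollary 11). We also show that the worst-case noisy query complexity of polynomial-size circuits is $\Theta(n\log\log n)$ at depth two and $\Theta(n\log n)$ from depth three on (Theorem 12).

## 2 Related Work

Elimination methods extend from the mean to other functionals of a single arm's distribution (Tran-Thanh and Yu, 2014). The closest objectives that couple arms are maximin action identification (Garivier et al., 2016), where the minima range over disjoint sets of arms, and bottleneck identification (Du et al., 2021), where the sets overlap. The bounds of Du et al. are instance-dependent and contain a logarithm of the number of arms. Our subject is the exact worst-case size of that factor.

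In the noisy query model of Feige et al. (1994), AND and OR cost $\Theta(n)$ queries and parity costs $\Theta(n\log n)$. Kenyon and King (1994) proved an $O(n\log(w/\delta))$ bound for functions with a DNF or CNF of width $w$. For a DNF with $M$ terms this gives $O(n\log(\min\{n,M\}/\delta))$, which to our knowledge was the best bound in terms of size. Gu et al. (2025, 2026) give general lower bounds. At constant error, our lower bound for DNFs can also be derived from the main theorem of the 2026 paper. Related logarithmic lower bounds hold for selecting several top arms (Kalyanakrishnan et al., 2012; Simchowitz et al., 2017).

Our algorithm borrows three ideas. Verifying a tentative certificate and charging each failure to a corrected error goes back to Kenyon and Yao (1990) and Kenyon and King (1994). Retesting with geometrically growing samples is used, for example, by Assadi and Wang (2020). The optimality condition of our design underlies the equivalence theorem of Kiefer and Wolfowitz (1960) and the entropy splitting theorem of Csiszár et al. (1990). The new step is to use such a design to order the verification, which removes the dependence on width.

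## 3 Problem Formulation

There are $K\ge2$ arms. A pull of arm $k$ returns an independent draw $R_k$ from an unknown distribution on $\mathbb R$ with CDF $F_k(x)=\mathbb P(R_k\le x)$. Logarithms are natural, $\|\cdot\|$ is the supremum norm, and unspecified constants are absolute.

**Definition 1.** Let $G=\min_kF_k$ and $D_a=\int G\,dF_a$. An algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, it stops almost surely and returns an arm $\hat a$ with $\mathbb P(D_{\hat a}\ge\max_aD_a-\epsilon)\ge1-\delta$.

For $\epsilon\le1/2$ and $\delta\le1/3$, write
$$\mathcal L:=\log\frac1\delta+\log\log\min\{K,1/\epsilon\}.$$
In this range $\mathcal L\ge\frac12\log(1/\delta)$.

**Theorem 2 (Minimax Lower Bound).** *Let $K\ge2$, $\epsilon\le2^{-13}$ and $\delta\le1/3$. Every $(\epsilon,\delta)$-correct algorithm makes at least $cK\epsilon^{-2}\mathcal L$ pulls in expectation on some instance. This remains true when the instances are restricted to have continuous CDFs and a best arm that leads by exactly $2\epsilon$.*

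The proof is in Appendix A.1. For comparison, the probability that an arm beats all others in one round can be maximized to accuracy $\epsilon$ with $O(K\epsilon^{-2}\log(1/\delta))$ pulls. Indeed, one pull of every arm gives a sample of the winner's index, and Lemma 14 applies to that index. The dominance score is therefore strictly harder than both the mean and the winning probability.

**Remark.** Sim and Kim (2026) state a simultaneous $\tilde O(t^{-1/2})$ rate for all $K$ CDFs after $t$ pulls in total. They also state a sample complexity of $\tilde O(K+\sum_a\Delta_a^{-2})$, where the $\Delta_a$ are the score gaps. The first statement is incompatible with Theorem 2, and the second fails on the instances in Appendix A.1. Their matched pseudo-action always equals the pulled arm, so the inverse-propensity correction is not centered. We use neither statement.

## 4 Proposed Estimation Procedure

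We first construct CDF estimates whose errors are cheap to expose. We then bound the envelope from above using a small pilot sample of arms. Finally, we compute a design and use it to refine that bound. Proofs omitted here are in Appendix A.

### 4.1 Checkable Distribution Estimates

Fix $\delta\in(0,1/2]$. For $\rho>0$ and $p\in(0,1/2]$, put
$$n=\lceil900\rho^{-2}\log(16/p)\rceil,\qquad \rho_t=2^{-t/4}\rho/30,$$
and let $T\ge0$ be the least integer with $2^Tn\ge2\rho^{-2}\log(2K/\delta)$. For a given arm, let $H^0,\dots,H^T$ be the empirical CDFs of independent samples of sizes $n,2n,\dots,2^Tn$.

The *estimate* is $H^0$. It is *valid* if
$$\|H^t-H^{t-1}\|\le\rho_t+\rho_{t-1}\qquad\text{for all }1\le t\le T.$$
A *check* reads $H^1,H^2,\dots$ in order and stops at the first violation. A *$(\rho,p)$-family* consists of one such estimate for each arm. All samples, within and across families, are independent.

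In the analysis all samples are drawn in advance, so validity is defined even for estimates that are never checked. The algorithm pays only for the samples it reads, and pays for each only once.

**Lemma 3 (Cost of Checking).** *In a $(\rho,p)$-family, each estimate is invalid with probability at most $p$, and a check costs at most $8\rho^{-2}\log(2K/\delta)$ pulls. With probability at least $1-2\delta$ the family is* regular, *meaning that:*

1. *every valid estimate is within $\rho$ of its CDF in supremum norm;*
2. *checking all the invalid estimates costs at most $Knp/\delta$ pulls in total.*

Hence we mainly need to count checks of *valid* estimates. To minimize a statistic over the valid estimates in a set, we check them in increasing order of the statistic and stop at the first valid one. This checks at most one valid estimate. The same applies to maximization.

### 4.2 Envelope Estimation with a Pilot Sample

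We work with the following finite problem. The dominance score is reduced to it in Section 5.2.

**Definition 4 (Envelope Selection).** There are $M$ *rows*. Row $j$ assigns to each arm $k$ a known point $z_{jk}\in[-\infty,\infty)$ and a known offset $c_{jk}\in\mathbb R$. For a CDF $H_k$ attached to arm $k$, write $H_k[j]:=H_k(z_{jk})+c_{jk}$. Let
$$g_j:=\min_{k\in[K]}F_k[j].$$
There are finitely many *options*. Option $a$ has a known probability vector $\pi_a$ on the rows and a known number $h_a$. Its value is $v_a:=h_a+\langle\pi_a,g\rangle$. A fixed nonempty set of options is *eligible*, and the algorithm may ask whether a given option is eligible. Let $a^\circ$ be a fixed eligible option of largest value.

Fix $\epsilon\in(0,1]$, and set
$$\Lambda:=200+\lceil\log(M/\delta)\rceil,\qquad V:=\min\{K/\Lambda,\ M\Lambda^2\}.$$
We can afford $O(V)$ checks of valid estimates at accuracy $\epsilon$, because
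$$V\log(2K/\delta)=O(K).\tag{1}$$
Indeed, if $K\le(M\Lambda^2/\delta)^2$, then $\log(2K/\delta)=O(\Lambda)$. Otherwise $V\le\delta\sqrt K$, and $\delta\log(2K/\delta)=O(\sqrt K)$.

Assume for the rest of this section that $K\ge\Lambda$. We use three families.

| Family | Accuracy $\rho$ | Parameter $p$ | Pulls per estimate |
|---|---|---|---|
| coarse, $F^{\rm c}_k$ | $\Lambda\epsilon$ | $\delta/(M\Lambda^2)$ | $O(\epsilon^{-2})$ |
| weak, $F^{\rm w}_k$ | $\epsilon$ | $\delta\Lambda^{-8}$ | $O(\epsilon^{-2}\log(\Lambda/\delta))$ |
| strong, $F^{\rm s}_k$ | $\epsilon$ | $\delta/(M\Lambda^2)$ | $O(\epsilon^{-2}\Lambda)$ |

All coarse and weak estimates will be read, but only $O(K/\Lambda)$ strong ones.

**Step 1 (pilot).** Draw a set $P$ of arms by sampling $\lceil K/\Lambda\rceil$ times uniformly with replacement. For each row, compute
$$U_j^0:=\min\Big\{\min_{k:\ F^{\rm c}_k\text{ valid}}\big(F^{\rm c}_k[j]+\Lambda\epsilon\big),\ \min_{k\in P:\ F^{\rm s}_k\text{ valid}}\big(F^{\rm s}_k[j]+\epsilon\big)\Big\}.$$
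If none of these estimates is valid, stop with an arbitrary answer.

**Step 2 (labels).** Let $H_k$ be the empirical CDF of $\lceil\epsilon^{-2}+16\Lambda/\epsilon\rceil$ new pulls of arm $k$. If the points $z_{jk}$ do not depend on $j$, use only $\lceil\epsilon^{-2}\rceil$ pulls. Give the pair $(j,k)$ the *label*
$$\ell(j,k):=\Big(k,\ \big\lfloor32\Lambda H_k(z_{jk})\big\rfloor,\ \operatorname{clip}\big\lfloor(U_j^0-H_k[j])/\epsilon\big\rfloor\Big),$$
where clip is the projection onto $[-\Lambda,3\Lambda]$. Let $L_j:=\{\ell(j,k):k\in[K]\}$. The number $N$ of labels that occur satisfies
$$N\le K(32\Lambda+1)(4\Lambda+1)\le K\Lambda^3.$$

A label groups the rows in which an arm undercuts $U^0$ by about the same amount. For the analysis, define
$$s_{jk}:=U_j^0-F_k[j],\qquad Z:=\{\ell(j,k):s_{jk}>4\epsilon\}.$$
Thus $Z$ contains the labels at which $U^0$ needs correction. Let $\mathcal I_j$ consist of the $\min\{K,\Lambda^2\}$ arms with the smallest $F_k[j]$, with ties broken by index. Put $\mathcal I:=\bigcup_j\mathcal I_j$. These sets of arms are deterministic, and $|\mathcal I|\le M\Lambda^2$.

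**Lemma 5 (Sparsity after the Pilot).** *There is an event $E_1$ of probability at least $1-9\delta$, independent of the weak family, on which:*

1. *the coarse and strong families are regular, and $F_k^{\rm s}$ is valid for all $k\in\mathcal I$;*
2. *$g_j\le U_j^0\le g_j+2\Lambda\epsilon$ for all $j$;*
3. *$\ell(j,k)\in Z$ implies $k\in\mathcal I_j$. In particular, $|L_j\cap Z|\le\Lambda^2$ for all $j$.*

### 4.3 Optimal Design and Screening

The set $Z$ is unknown and may be large, but it meets every row in few labels. The design exploits this without knowing $Z$.

**Step 3 (design).** For a probability vector $\sigma$ on the rows, let $q_\ell:=\sum_{j:\,\ell\in L_j}\sigma_j$. Choose $\sigma$ to maximize $\sum_\ell\log q_\ell$, where the sum is over the $N$ labels that occur.

**Lemma 6 (Design Inequalities).** *For every row $j$ and every $t>0$, at most $Nt$ labels of $L_j$ have $q_\ell\le t$. On $E_1$, we also have $\sum_{\ell\in Z}q_\ell\le\Lambda^2$.*

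*Proof.* The objective is upper semicontinuous and is finite at the uniform vector. So a maximizer exists, and all its $q_\ell$ are positive. The derivative toward the point mass at row $j$ is nonpositive, which gives
$$\sum_{\ell\in L_j}\frac1{q_\ell}\le N.$$
The first claim follows. For the second, $\sum_{\ell\in Z}q_\ell=\sum_j\sigma_j|L_j\cap Z|\le\Lambda^2$. ∎

If a row is scanned in increasing order of $q$, label $\ell$ is reached within $Nq_\ell$ steps, whichever row is being scanned. These search costs sum to at most $N\Lambda^2$ over all of $Z$. We will need to search only for labels whose weak estimate is invalid, and that is a small random fraction of $Z$.

**Step 4 (screening).** Call a label *light* if $q_\ell\le\Lambda^3/K$. Read all weak estimates, and *flag* the pairs $(j,k)$ with $F^{\rm w}_k[j]<U_j^0-5\epsilon$. Accept a flagged pair without a check if its label is light. Otherwise, check $F^{\rm w}_k$ and accept the pair if the estimate is valid. Set
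$$U_j:=\max\Big\{U_j^0-2\Lambda\epsilon,\ \min\Big\{U_j^0,\ \min_{k:\,(j,k)\text{ accepted}}\big(F^{\rm w}_k[j]+\epsilon\big)\Big\}\Big\}.$$

Let $Z'$ be the set of labels in $Z$ whose arm has an invalid weak estimate.

**Lemma 7 (Error Bound for the Screened Envelope).** *There is an event $E_2\subseteq E_1$ of probability at least $1-14\delta$ on which:*

1. *the weak family is regular and has at most $K/\Lambda$ invalid estimates, and Step 4 checks at most $V$ valid estimates;*
2. *$\sum_{\ell\in Z'}q_\ell\le\Lambda^{-6}$;*
3. *$U_j\le U_j^0$ for all $j$, and $U_j\le F_k[j]+6\epsilon$ whenever $F^{\rm w}_k$ is valid;*
4. *$\langle\pi_{a^\circ},\min(U,g)\rangle\ge\langle\pi_{a^\circ},g\rangle-2\epsilon$, where the minimum is coordinatewise.*

## 5 Proposed Algorithm

### 5.1 Ordered Envelope Auditing

After screening, $U$ barely undervalues the best option, but it may overvalue many others. The algorithm repeatedly audits the current leader by searching a few of its rows for an overlooked arm.

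> **Algorithm 1: Ordered Envelope Auditing (`OEA`)**
>
> **Input:** an envelope selection problem, $\epsilon$ and $\delta$.
>
> If $K<\Lambda$, pull each arm $\lceil\epsilon^{-2}\log(2K/\delta)\rceil$ times. Return the eligible option with the largest plug-in value, together with that value.
>
> Otherwise run Steps 1–4, and then repeat the following *audit*.
>
> 1. Find an eligible option $a$ maximizing $h_a+\langle\pi_a,U\rangle$.
> 2. Draw $2\Lambda^2$ rows independently from $\pi_a$.
> 3. List the pairs $(j,k)$ for which $j$ was drawn and $q_{\ell(j,k)}\le\Lambda^{-6}$, in increasing order of $q_{\ell(j,k)}$.
> 4. For each pair in turn, read $F^{\rm s}_k$. If $F^{\rm s}_k[j]<U_j-7\epsilon$, check $F^{\rm s}_k$. If that check shows it to be valid, perform a *repair*: set $U_i\leftarrow\min\{U_i,F^{\rm s}_k[i]+\epsilon\}$ for every row $i$, and start a new audit.
> 5. If the list ends without a repair, return $\hat a=a$ and $\hat v=h_a+\langle\pi_a,U\rangle$.

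To find an eligible maximizer, the algorithm asks about the options in decreasing order of estimated value until it receives a positive answer.

**Theorem 8 (Sample Complexity of Envelope Selection).** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. With probability at least $1-15\delta$, `OEA` returns an eligible option $\hat a$ and a number $\hat v$ such that*
$$v_{a^\circ}-2\epsilon\le\hat v\le v_{\hat a}+10\epsilon,$$
*receives at most $V+1$ positive eligibility answers, and makes*
$$O\Big(\frac K{\epsilon^2}\log\frac\Lambda\delta+\frac{K\Lambda}\epsilon\Big)$$
*pulls. The second term is absent if the points $z_{jk}$ do not depend on $j$.*

*Proof.* If $K<\Lambda$, Lemma 14 shows that all plug-in values are $\epsilon$-accurate with probability at least $1-\delta$, and the claims follow. Suppose $K\ge\Lambda$, and work on $E_2$.

A repair can only decrease $U$. It leaves $\min(U,g)$ unchanged, because a valid strong estimate satisfies $F_k^{\rm s}[i]+\epsilon\ge g_i$. Parts 3 and 4 of Lemma 7 therefore hold throughout the run.

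*Number of repairs.* Suppose that $(j,k)$ triggers a repair. Then $F_k[j]<U_j-6\epsilon$. By Lemma 7(3), the estimate $F^{\rm w}_k$ is invalid and $s_{jk}>6\epsilon$. Hence $\ell(j,k)\in Z'$, and $k\in\mathcal I$ by Lemma 5(3). After the repair, $U_i\le F_k^{\rm s}[i]+\epsilon$ for all $i$, so arm $k$ never triggers another. Thus there are at most $\min\{K/\Lambda,|\mathcal I|\}\le V$ repairs, and their labels are distinct elements of $Z'$. There are at most $V+1$ audits, each with one positive eligibility answer.

*Length of the searches.* By Lemma 6, an audit that ends in a repair at label $\ell$ visits at most $2\Lambda^2Nq_\ell$ pairs. The last audit visits at most $2\Lambda^2N\Lambda^{-6}$ pairs. By Lemma 7(2), the total is at most
$$2\Lambda^2N\Big(\sum_{\ell\in Z'}q_\ell+\Lambda^{-6}\Big)\le4N\Lambda^{-4}\le\frac{4K}\Lambda .$$

*Number of pulls.* Step 2 and the coarse and weak estimates fit within the stated bound. The pilot and the audits read $O(K/\Lambda)$ strong estimates, which costs $O(K\epsilon^{-2})$. By regularity, all checks of invalid estimates cost $O(K\epsilon^{-2}\log(\Lambda/\delta))$.

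The pilot checks at most $\min\{\lceil K/\Lambda\rceil,M\}\le2V$ valid strong estimates. Screening and auditing check at most $V$ valid estimates each. Every one of these checks costs at most $8\epsilon^{-2}\log(2K/\delta)$. In addition, at most $\min\{K,M\}\le\Lambda V$ valid coarse estimates are checked, and their cost bound is smaller by a factor $\Lambda^2$. By (1), all checks of valid estimates cost $O(K\epsilon^{-2})$.

*Correctness.* Call row $j$ *stale* if currently $U_j>g_j+8\epsilon$. Let $j$ be stale, and choose $k\in\mathcal I_j$ with $F_k[j]=g_j$. As above, $\ell(j,k)\in Z'$, so $q_{\ell(j,k)}\le\Lambda^{-6}$ by Lemma 7(2). Moreover, $F_k^{\rm s}$ is valid and
$$F^{\rm s}_k[j]\le g_j+\epsilon<U_j-7\epsilon.$$
Hence an audit that draws a stale row ends in a repair.

If the stale rows have $\pi_a$-mass greater than $1/\Lambda$, an audit misses them with conditional probability at most $e^{-2\Lambda}$. The probability that this happens in one of the first $V+1$ audits is at most $(M\Lambda^2+1)e^{-2\Lambda}\le\delta$. Outside this event, the stale rows have $\pi_{\hat a}$-mass at most $1/\Lambda$ at termination. Since $U_j-g_j\le2\Lambda\epsilon$ for every row,
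$$\hat v-v_{\hat a}=\langle\pi_{\hat a},U-g\rangle\le8\epsilon+2\epsilon.$$
Finally, $\hat v\ge h_{a^\circ}+\langle\pi_{a^\circ},U\rangle\ge v_{a^\circ}-2\epsilon$ by Lemma 7(4). ∎

### 5.2 Dominant Arm Identification

To apply `OEA` to the dominance score, we take the arms as options and suitable points of the reward axis as rows. The weights of arm $a$ come from a checkable estimate of $F_a$, and the arm is eligible when that estimate is valid. Appendix A.5 shows that $\mathrm{poly}(\min\{K,1/\epsilon\},\log(1/\delta))$ rows suffice. This gives the main upper bound.

**Theorem 9 (Minimax Upper Bound).** *Let $K\ge2$, $\epsilon\le1/2$ and $\delta\le1/3$, and let $\mathcal A\subseteq[K]$ be nonempty. There is an algorithm that always makes at most $CK\epsilon^{-2}\mathcal L$ pulls and returns an arm $\hat a\in\mathcal A$ and a number $\hat D$. On every instance, with probability at least $1-\delta$, both $D_{\hat a}$ and $\hat D$ are within $\epsilon$ of $\max_{a\in\mathcal A}D_a$.*

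Taking $\mathcal A=[K]$ and combining with Theorem 2, the minimax sample complexity is
$$\Theta\Big(\frac K{\epsilon^2}\Big(\log\frac1\delta+\log\log\min\{K,1/\epsilon\}\Big)\Big)$$
for all $K\ge2$, $\epsilon\le2^{-13}$ and $\delta\le1/3$.

**Corollary 10 (Exact Identification).** *Let $\delta\le1/3$, and suppose the best arm leads by an unknown gap $\Delta>0$. There is an algorithm that, with probability at least $1-\delta$, returns the best arm after*
$$O\Big(\frac K{\Delta^2}\log\frac{\log(2/\Delta)}\delta\Big)$$
*pulls.*

By Theorem 2, this is optimal in the worst case when $\Delta$ is small and $K\ge1/\Delta$.

## 6 Applications

**Bottleneck identification.** Here the rewards lie in $[0,1]$ and have means $\mu_k$. We are given at most $M$ nonempty sets $S_j\subseteq[K]$, which may overlap. The goal is to find a set that maximizes $\min_{k\in S_j}\mu_k$ to within $\epsilon$, with probability at least $1-\delta$.

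**Corollary 11.** *Let $K\ge3$, $4\le M\le2^K$, $\epsilon\le1/16$ and $\delta\le1/3$. In the worst case over set systems and rewards, bottleneck identification takes $\Theta\big(K\epsilon^{-2}\log((\log M)/\delta)\big)$ pulls.*

**Noisy queries.** A query to a bit of an unknown $x\in\{0,1\}^n$ returns that bit, flipped independently with a fixed probability $\xi\in(0,1/2)$. Let $\mathsf N_\delta(f)$ be the least worst-case expected number of queries needed to compute $f(x)$ with error at most $\delta$ on every input. Constants in the next theorem depend on $\xi$.

**Theorem 12 (Noisy Query Complexity of Small-Depth Circuits).** *Let $\delta\le1/3$.*

1. *For $4\le M\le2^n$, the maximum of $\mathsf N_\delta(f)$ over DNFs with at most $M$ terms is $\Theta\big(n\log((\log M)/\delta)\big)$. The same holds for CNFs with at most $M$ clauses.*
2. *For $n\ge8$, some monotone depth-three formula of size $O(n^{3/2})$ has $\mathsf N_\delta(f)=\Theta(n\log(n/\delta))$.*

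Together with the result of Feige et al. (1994) for a single gate, this determines the worst-case cost of polynomial-size AND/OR circuits at every depth. At constant error it is $\Theta(n)$ at depth one, $\Theta(n\log\log n)$ at depth two, and $\Theta(n\log n)$ at every larger depth.

## A Missing Proofs

### A.1 Proof of the Lower Bound (Theorem 2)

We apply Lemma 13 of Appendix B, in which certain arms are either *clean* or *defective*.

**A set system.** Given $n\ge2b$ arms, divide them into $2b$ groups of size at least $n/(4b)$. Let $S_1,\dots,S_m$ be the unions of $b+1$ groups, so that $m=\binom{2b}{b+1}\le4^b/2$. Choose a uniformly random ordered list of $b$ distinct groups. Let $B_i$ consist of one uniformly random arm of the $i$th chosen group, and put $B=\bigcup_iB_i$. Then:

- $B$ meets every $S_j$;
- each $B\setminus B_i$ is disjoint from exactly one $S_j$;
- given the other sets $B_{i'}$, each arm lies in $B_i$ with probability at most $\frac1{b+1}\cdot\frac{4b}n\le\frac4n$.

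**A hard instance family.** Suppose $K\ge32$. Let $b$ be the largest integer with $4^b\le\min\{K/2,1/(512\epsilon)\}$, and put $\gamma=16\epsilon$. Then $b\ge2$, $\gamma\le1/512$, and
$$(6m+8)\gamma\le4\cdot4^b\gamma\le1/8.$$
There are $m+1$ *contenders*, numbered $0,\dots,m$. The other $n=K-m-1\ge K/2\ge2b$ arms are *background arms*, and they carry the set system above.

For a background arm $k$, let $\theta_k=2\gamma$ if it is defective and $\theta_k=0$ if it is clean. Set
$$o_{0k}=\gamma,\qquad o_{jk}=2\gamma\,\mathbb I(k\notin S_j)\quad(1\le j\le m).$$
For $0\le t\le2m+1$, let $I_t=[2t+1,2t+2]$ and $j(t)=\min\{t,2m+1-t\}$. Define
$$F_k(x)=\begin{cases}0,&x\le-2,\\ \frac34-\theta_k,&x\in[-1,0],\\ \frac34+3\gamma(t+1)+o_{j(t),k}-\theta_k,&x\in I_t,\\ 1,&x\ge4m+5,\end{cases}$$
and interpolate linearly elsewhere. Successive levels increase, and all levels on the intervals $I_t$ are at most $7/8$. So $F_k$ is a continuous CDF.

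A defect only moves mass $2\gamma$ from $[-2,-1]$ to $[4m+4,4m+5]$. These intervals have mass at least $1/2$ and $1/8$ respectively. Hence
$$\mathrm{KL}(\text{clean}\,\|\,\text{defective})\le\chi^2\le4\gamma^2(2+8)=40\gamma^2.$$

Contender $j$ puts mass $7/8$ uniformly on $[-1,0]$, and mass $1/16$ uniformly on each of $I_j$ and $I_{2m+1-j}$.

**The scores.** On $I_t$ every contender's CDF is at least $7/8$. Therefore
$$G=\tfrac34+3\gamma(t+1)+\phi_{j(t)}\ \text{ on }I_t,\qquad\text{where }\phi_j:=\min_k(o_{jk}-\theta_k)$$
and the minimum is over background arms. The indices of a contender's two intervals always sum to $2m+1$. So $D_j=D^\circ+\phi_j/8$, with $D^\circ$ independent of $j$.

Suppose at least one arm is defective. Then $\phi_0=-\gamma$. For $j\ge1$, we have $\phi_j=-2\gamma$ if $S_j$ contains a defective arm, and $\phi_j=0$ otherwise.

Since $G=0$ on $(-\infty,-1]$, each background arm scores at most $1/4+2\gamma<0.26$. On the other hand, $G(x)\ge\frac23(x+1)$ on $[-1,0]$ and $G\ge3/4$ on every $I_t$. So each contender scores at least $7/24+3/32>0.38$.

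It follows that contender $0$ is best when the defective set is $B$. Another contender is best when the defective set is $B\setminus B_i$, which is nonempty because $b\ge2$. In both cases the lead is $\gamma/8=2\epsilon$.

**Conclusion.** Turn an $(\epsilon,\delta)$-correct algorithm into a test that accepts when the output is not contender $0$. Lemma 13, with $\kappa=4/n$ and $d=40\gamma^2$, gives a lower bound of $\Omega(K\epsilon^{-2}\log(b/\delta))$. Since $b\ge2$ and $b=\Omega(\log\min\{K,1/\epsilon\})$, this is $\Omega(K\epsilon^{-2}\mathcal L)$.

For $K<32$, use the laws $(1-p_a)\mathrm{Unif}[0,1]+p_a\mathrm{Unif}[1,2]$ of Sim and Kim (2026). Direct integration gives $D_a=(1-\max_kp_k+p_a)/2$. Let $p_1=1/2+4\epsilon$ when arm $1$ is clean and $p_1=1/2-4\epsilon$ when it is defective. Let $p_2=1/2$, and let $p_a=1/4$ for $a>2$. Accept when the output is arm $1$. Lemma 13, with $b=\kappa=1$ and $d=O(\epsilon^2)$, gives $\Omega(\epsilon^{-2}\log(1/\delta))$, as required. ∎

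To justify the remark in Section 3, use the construction with $b=2$ and $K=\lceil1/\epsilon\rceil$. Only four suboptimal arms then have gap below $1/10$, so $K+\sum_a\Delta_a^{-2}=O(\epsilon^{-2})$. An algorithm with the stated high-probability bound could be truncated to give a test with error at most $1/3$ and $\tilde O(\epsilon^{-2})$ pulls. Lemma 13 requires $\Omega(\epsilon^{-3})$.

### A.2 Cost of Checking (Lemma 3)

Let $F$ be the arm's CDF. By Lemma 14 and the inequality $2\cdot2^{t/2}\ge t+1$,
$$\alpha_t:=\mathbb P(\|H^t-F\|>\rho_t)\le2(p/16)^{2\cdot2^{t/2}}\le p\,8^{-t-1}.$$
A violation at stage $t$ requires such a deviation at stage $t$ or $t-1$. The estimate is therefore invalid with probability at most $\sum_t\alpha_t\le p$. Also,
$$\mathbb E\big[\text{cost of the check}\cdot\mathbb I(\text{invalid})\big]\le\sum_{t\ge1}2^{t+1}n(\alpha_{t-1}+\alpha_t)\le np.$$
Summing over arms and applying Markov's inequality gives property 2, except with probability $\delta$.

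A check is free if $T=0$. Otherwise it costs less than $2^{T+1}n\le8\rho^{-2}\log(2K/\delta)$, by the minimality of $T$.

A valid estimate satisfies $\|H^0-H^T\|\le2\sum_{t\ge0}\rho_t\le\rho/2$. By Lemma 14, $\mathbb P(\|H^T-F\|>\rho/2)\le\delta/K$. A union bound gives property 1, except with probability $\delta$. ∎

### A.3 Sparsity after the Pilot (Lemma 5)

Write $e_{jk}=H_k[j]-F_k[j]$. Let $E_1$ be the intersection of the following events.

- **(a)** The coarse and strong families are regular.
- **(b)** The coarse and strong estimates of all arms in $\mathcal I$ are valid.
- **(c)** The pilot set $P$ meets every $\mathcal I_j$.
- **(d)** $|e_{jk}|\le\Lambda\epsilon$ for all $j$ and all $k\in\mathcal I$.
- **(e)** For all $k\in\mathcal I$, we have $|e_{jk}-e_{j'k}|\le\epsilon$ whenever $|H_k(z_{jk})-H_k(z_{j'k})|\le1/(32\Lambda)$.

By Lemma 3, (a) and (b) fail with probability at most $4\delta$ and $2\delta$. Event (c) fails with probability at most $Me^{-\Lambda}\le\delta$. By Lemma 14, (d) fails with probability at most $2M\Lambda^2e^{-2\Lambda^2}\le\delta$.

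Event (e) is automatic if the points do not depend on $j$. Otherwise, apply Lemma 15 with $\lambda=4\Lambda$ to the mass of the half-open interval between $z_{jk}$ and $z_{j'k}$. When its empirical mass is at most $1/(32\Lambda)$, both error terms are at most $\epsilon/2$. So (e) fails with probability at most $2M^3\Lambda^2e^{-4\Lambda}\le\delta$. Hence $\mathbb P(E_1)\ge1-9\delta$, and part 1 holds on $E_1$.

By (a), every term in the minimum defining $U_j^0$ is at least $g_j$. By (b), some arm attaining $g_j$ has a valid coarse estimate. This proves part 2.

By (a)–(c), some $k'\in\mathcal I_j$ satisfies $U_j^0\le F_{k'}[j]+2\epsilon$. Since $F_{k'}[j]\le F_k[j]$ for all $k\notin\mathcal I_j$, we obtain
$$s_{jk}>2\epsilon\ \Longrightarrow\ k\in\mathcal I_j.\tag{2}$$

Now let $\ell(j,k)\in Z$. Then $\ell(j,k)=\ell(j',k)$ for some $j'$ with $s_{j'k}>4\epsilon$, and $k\in\mathcal I$ by (2). For every row $i$, part 2 and (d) give
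$$U_i^0-H_k[i]=s_{ik}-e_{ik}\le3\Lambda\epsilon,$$
so clipping from above never occurs for arm $k$. The third coordinate of $\ell(j',k)$ is at least $4-\Lambda$, so neither of the two labels was clipped from below.

Equality of the third coordinates therefore gives $|(s_{jk}-e_{jk})-(s_{j'k}-e_{j'k})|<\epsilon$. Equality of the second coordinates and (e) give $|e_{jk}-e_{j'k}|\le\epsilon$. Thus $s_{jk}>2\epsilon$, and (2) proves part 3. ∎

### A.4 Error Bound for the Screened Envelope (Lemma 7)

Condition on the coarse and strong families, on $P$, and on the $H_k$, and suppose that $E_1$ holds. This fixes the labels, $Z$ and $q$. Each weak estimate is still invalid with probability at most $\delta\Lambda^{-8}$.

Call a row *spoiled* if it contains a light label whose arm has an invalid weak estimate. By Lemma 6, a row contains at most $N\Lambda^3/K\le\Lambda^6$ light labels. So it is spoiled with probability at most $\delta\Lambda^{-2}$. Lemma 6 also gives $\mathbb E\sum_{\ell\in Z'}q_\ell\le\delta\Lambda^{-6}$. By Markov's inequality, each of the following fails with probability at most $\delta$:
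$$\#\{k:F^{\rm w}_k\text{ invalid}\}\le\frac K\Lambda,\qquad\sum_{\ell\in Z'}q_\ell\le\Lambda^{-6},\qquad\pi_{a^\circ}(\text{spoiled rows})\le\frac1\Lambda.$$
Let $E_2$ be the event that these inequalities and $E_1$ hold and that the weak family is regular. Then $\mathbb P(E_2)\ge1-14\delta$, and part 2 holds on $E_2$.

*Part 1.* If Step 4 checks a valid estimate, the flagged pair has $s_{jk}>4\epsilon$. Its label lies in $Z$ and is not light, and its arm lies in $\mathcal I$. By Lemma 6, at most $\Lambda^2\cdot K/\Lambda^3=K/\Lambda$ labels of $Z$ are not light. So at most $V$ valid estimates are checked.

*Part 3.* The bound $U_j\le U_j^0$ is immediate. Let $F^{\rm w}_k$ be valid. If $(j,k)$ is flagged, it is accepted, and
$$U_j\le\max\{g_j,\ F_k[j]+2\epsilon\}=F_k[j]+2\epsilon.$$
If it is not flagged, then $U_j\le U_j^0\le F^{\rm w}_k[j]+5\epsilon\le F_k[j]+6\epsilon$.

*Part 4.* In an unspoiled row every accepted pair has a valid estimate, so $U_j\ge g_j$. In every row, $U_j\ge g_j-2\Lambda\epsilon$. The spoiled rows have $\pi_{a^\circ}$-mass at most $1/\Lambda$, which gives the claim. ∎

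### A.5 Sample Complexity Upper Bound (Theorem 9)

We obtain accuracy $21\epsilon$ and failure probability $23\delta$, and rescale at the end. Fix $a_\star\in\arg\max_{a\in\mathcal A}D_a$.

Read an $(\epsilon,\delta)$-family $(Q_a)$. The options are the arms in $\mathcal A$, and an option is eligible when $Q_a$ is valid. Eligibility questions are answered by checks. Except with probability $3\delta$, this family is regular and $a_\star$ is eligible. Assume this from now on.

Each row will be a point $x$, with $z_{xk}=x$ and $c_{xk}=0$, so that $g_x=G(x)$. We construct rows and options such that
$$v_a\le D_a+2\epsilon\ \text{ for all eligible }a,\qquad v_{a_\star}\ge D_{a_\star}-7\epsilon.\tag{3}$$

**Case 1: $K\le\epsilon^{-2}$.** Put $\beta=\sqrt{\log(2K/\delta)}$. Let $G^0$ be the minimum of the empirical CDFs from $\lceil\epsilon^{-2}\rceil$ new pulls of each arm. By Lemma 14, $\|G-G^0\|\le\beta\epsilon$ except with probability $\delta$.

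For each option $a$, draw $J=\lceil2\beta^4\rceil$ independent points $X_{a1},\dots,X_{aJ}$ from $Q_a$. This needs no pulls. These points are the rows, so $M\le KJ$. Let $\pi_a$ be uniform on the rows drawn for $a$, and set
$$h_a=\int G^0\,dQ_a-\frac1J\sum_{i=1}^JG^0(X_{ai}).$$
Then
$$v_a-\int G\,dQ_a=\frac1J\sum_{i=1}^J(G-G^0)(X_{ai})-\int(G-G^0)\,dQ_a.$$
By Hoeffding's inequality, this exceeds $\epsilon$ in absolute value with probability at most $2e^{-J/(2\beta^2)}\le\delta/K$. Lemma 16 then gives $|v_a-D_a|\le2\epsilon$ for all eligible $a$. So (3) holds except with probability $2\delta$.

**Case 2: $K>\epsilon^{-2}$.** Put $\beta=\log(1/(\epsilon\delta))$. Read two more families, with parameters $(\epsilon,\delta/\beta)$ and $(\beta\epsilon,\epsilon\delta)$. Both are regular except with probability $4\delta$.

Write $H^{-1}(u)=\inf\{y:H(y)\ge u\}$. For each of the two families and each $u\in\epsilon\mathbb Z\cap(0,1]$, compute
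$$x_u:=\max\{H^{-1}(u):H\text{ is a valid estimate in the family}\},$$
with $\max\emptyset=-\infty$. The rows are these points together with $-\infty$, so $M\le2/\epsilon+1$. At most $2/\epsilon\le2\sqrt K$ valid estimates are checked. By Lemma 3, the construction costs $O(K\epsilon^{-2}\mathcal L)$ pulls.

Let $\mathrm{rd}(x)$ be the largest row not exceeding $x$. Let $\pi_a$ be the law of $\mathrm{rd}(X)$ for $X\sim Q_a$, and let $h_a=0$. The function $G\circ\mathrm{rd}$ is nondecreasing and is at most $G$. By Lemma 16, every eligible $a$ satisfies
$$\Big|v_a-\int G\circ\mathrm{rd}\ dF_a\Big|\le\epsilon.\tag{4}$$
This gives the first half of (3).

For the second half, fix $x$ and one of the two families, of accuracy $\rho$. We claim that there is an arm $k$, depending only on $x$, $\rho$ and the instance, with the following property. If the family is regular and its estimate for arm $k$ is valid, then
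$$G(x)-G(\mathrm{rd}(x))\le2\rho+\epsilon.\tag{5}$$

Let $u$ be the largest multiple of $\epsilon$ not exceeding $G(x)-\rho$. If $u\le\rho$, then $G(x)<2\rho+\epsilon$ and any arm works. Otherwise, let $k$ maximize $F_k^{-1}(u-\rho)$. Every valid estimate is at least $G(x)-\rho\ge u$ at $x$, so $x_u\le x$. The estimate of arm $k$ is at least $u$ at $x_u$, so $F_k(x_u)\ge u-\rho$. By the choice of $k$, it follows that $x_u\ge F_{k'}^{-1}(u-\rho)$ for every $k'$. Hence
$$G(\mathrm{rd}(x))\ge G(x_u)\ge u-\rho>G(x)-2\rho-\epsilon,$$
which proves (5).

Let $\chi_1(x)$ and $\chi_2(x)$ indicate that the relevant estimate is invalid in the first and the second family, respectively. When both families are regular,
$$G(x)-G(\mathrm{rd}(x))\le3\epsilon+2\beta\epsilon\,\chi_1(x)+\chi_2(x).$$
For every $x$, the last two terms have total expectation at most $3\epsilon\delta$. By Markov's inequality, their integral against $F_{a_\star}$ is at most $3\epsilon$ except with probability $\delta$. Together with (4), this proves (3), with total failure probability $5\delta$ for this case.

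**Running `OEA`.** Condition on the preceding construction, including the validity of every $Q_a$, and run `OEA` with new samples. By Theorem 8 and (3), except with probability $15\delta$,
$$D_{a_\star}-9\epsilon\le\hat v\le D_{\hat a}+12\epsilon.$$
Thus both $\hat D:=\hat v$ and $D_{\hat a}$ are within $21\epsilon$ of $D_{a_\star}$.

In both cases $\Lambda=O(\log(\min\{K,1/\epsilon\}/\delta))$. Therefore $\log(\Lambda/\delta)=O(\mathcal L)$ and $\epsilon\Lambda=O(\log(1/\delta))$, so `OEA` makes $O(K\epsilon^{-2}\mathcal L)$ pulls. By regularity, the negative eligibility answers cost $O(K\epsilon^{-2}\log(1/\delta))$ pulls. By (1), the positive answers cost
$$O\big((V+1)\epsilon^{-2}\log(2K/\delta)\big)=O(K\epsilon^{-2}\mathcal L).$$

The total failure probability is at most $23\delta$. Replace $(\epsilon,\delta)$ by $(\epsilon/21,\delta/23)$, and stop with an arbitrary answer if the resulting bound on pulls would be exceeded. ∎

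### A.6 Exact Identification (Corollary 10)

In round $r=1,2,\dots$, apply Theorem 9 twice, with $\epsilon_r=2^{-r}$ and $\delta_r=\delta/(4r^2)$. The first call uses $\mathcal A=[K]$ and returns $(\hat a,\hat D)$. The second uses $\mathcal A=[K]\setminus\{\hat a\}$ and returns a value $\hat D'$. Stop and output $\hat a$ if $\hat D-\hat D'>2\epsilon_r$.

All calls succeed with probability at least $1-\delta$. On this event, stopping implies $\max_aD_a>\max_{a\ne\hat a}D_a$, so the output is correct. The algorithm stops once $\epsilon_r<\Delta/4$. Round $r$ costs $O(K4^r\log(r/\delta))$ pulls, and summing over rounds gives the bound. ∎

### A.7 Proofs of the Applications

**Proof of Corollary 11.** Replace each reward $R$ by a bit that equals $0$ with probability $R$, so that $F_k(0)=\mu_k$. Take $z_{jk}=0$ and $c_{jk}=\mathbb I(k\notin S_j)$. Then $g_j=\min_{k\in S_j}\mu_k$. Let the options be the point masses on rows, all eligible and with $h_a=0$. Theorem 8 gives the upper bound, after rescaling and imposing its budget.

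For the lower bound, let $b=\lfloor\min\{\log_4M,(K-1)/2\}\rfloor$. Put the set system of Appendix A.1 on $K-1$ Bernoulli arms, with clean mean $1/2+2\epsilon$ and defective mean $1/2-2\epsilon$. Add the last arm, with mean $1/2$, as a singleton set. There are at most $4^b\le M$ sets. The singleton is the only correct answer when the defective set is $B$, and it is incorrect when the defective set is $B\setminus B_i$. Apply Lemma 13 with $\kappa=4/(K-1)$ and $d=O(\epsilon^2)$. ∎

**Proof of Theorem 12(1).** Create one Bernoulli arm for each of the $2n$ literals. A pull is one noisy query, negated if necessary. The mean is $1-\xi$ for a true literal and $\xi$ for a false one. Use the terms as the sets $S_j$ in the preceding proof. The largest value is $1-\xi$ if $f(x)=1$, and it is $\xi$ otherwise. With $\epsilon=(1-2\xi)/13$, the number $\hat v$ of Theorem 8 distinguishes these cases. This gives the upper bound.

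For the lower bound, take $b=\lfloor\log_4M\rfloor\le n/2$ and $f=\bigvee_j\bigwedge_{k\in S_j}x_k$, with the set system of Appendix A.1. Regard a variable as defective when it equals $0$. Then $f=0$ when the defective set is $B$, and $f=1$ when it is $B\setminus B_i$. Lemma 13 applies with $\kappa=4/n$ and constant $d$. The statement for CNFs follows by negation. ∎

**Proof of Theorem 12(2).** Put $h=\lfloor n/2\rfloor$ and $b=\lfloor\sqrt h/2\rfloor$, and let
$$f(x,y)=\bigvee_{j=1}^b\ \bigwedge_{u\in\mathbb Z_h}(x_u\vee y_{u+j}).$$
Choose $(u_1,\dots,u_b)$ uniformly among the tuples in $\mathbb Z_h$ whose pairwise cyclic distances are at least $b$. Let $B_i=\{x_{u_i},y_{u_i+i}\}$. These sets are disjoint.

For $j\in[b]$, the equation $u_i+j=u_{i'}+i'$ forces $i=i'=j$. So if exactly the variables in $B$ are zero, the $j$th conjunction has exactly one false clause, namely the one on $B_j$. Hence $f=0$ when the zero set is $B$, and $f=1$ when it is $B\setminus B_i$.

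Given the other coordinates, $u_i$ is uniform on at least $h-2b^2\ge h/2$ values. Lemma 13 with $\kappa=2/h$ gives $\Omega(n\log(n/\delta))$. Taking the majority of $O(\log(n/\delta))$ queries to each bit gives the matching upper bound. ∎

## B A Lower Bound for Detecting Hidden Defects

Suppose that each arm in some subset has two mutually absolutely continuous laws, a clean law $P_k$ and a defective law $P_k'$, with $\mathrm{KL}(P_k\|P_k')\le d$. The other arms have fixed laws. Let $\nu_S$ be the instance whose set of defective arms is $S$. A *test* is an adaptive sampling procedure that accepts or rejects after an almost surely finite number $\tau$ of pulls.

**Lemma 13.** *Let $B_1,\dots,B_b$ be random disjoint subsets of these arms, with union $B$. Suppose that*
$$\mathbb P\big(k\in B_i\mid(B_{i'})_{i'\ne i}\big)\le\kappa\qquad\text{for all }i,k.$$
*Let $\delta\le1/3$. Suppose that, for every realization of the sets, a test accepts with probability at most $\delta$ on $\nu_B$ and at least $1-\delta$ on each $\nu_{B\setminus B_i}$. Then on some instance $\nu_{B\setminus B_i}$,*
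$$\mathbb E\tau\ge\frac c{\kappa d}\log\frac b\delta.$$

*Proof.* By taking the majority of a constant number of runs if necessary, we may assume $\delta\le1/100$. We may also assume that $\mathbb E\tau$ is finite on every $\nu_{B\setminus B_i}$.

Fix a realization. Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the transcript on $\nu_B$ and $\nu_{B\setminus B_i}$, and let $Y_i=d\mathbb P_i/d\mathbb P_0$. This is the product of $dP_k/dP_k'$ over all pulls of arms in $B_i$.

For $i\ne i'$, disjointness implies that $Y_iY_{i'}$ is the stopped likelihood ratio of $\nu_{B\setminus(B_i\cup B_{i'})}$ to $\nu_B$. Hence $\mathbb E_0[Y_iY_{i'}]\le1$. Put $\Gamma=b/(4\delta)$ and $X=\sum_iY_i\,\mathbb I(Y_i\le\Gamma)$. Then $\mathbb E_0X^2\le b\Gamma+b^2$.

Let $A$ be the event of acceptance. By the Cauchy–Schwarz inequality,
$$\frac1b\sum_i\mathbb P_i(A,\ Y_i\le\Gamma)=\frac1b\,\mathbb E_0[X\,\mathbb I_A]\le\sqrt{\delta(\Gamma/b+1)}\le0.51.$$
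Since $\mathbb P_i(A)\ge0.99$, we obtain $\frac1b\sum_i\mathbb P_i(Y_i>\Gamma)\ge0.48$.

Let $N_k$ be the number of pulls of arm $k$. We have $\mathbb E_i[1/Y_i]=1$, and $\log y-1+1/y\ge0$ for all $y>0$. Wald's identity therefore gives
$$d\sum_{k\in B_i}\mathbb E_iN_k\ \ge\ \mathbb E_i\log Y_i=\mathbb E_i\Big[\log Y_i-1+\frac1{Y_i}\Big]\ \ge\ \mathbb P_i(Y_i>\Gamma)(\log\Gamma-1).$$

Now average over $i$ and over the realization. The law $\mathbb P_i$ depends only on $(B_{i'})_{i'\ne i}$. So the left side averages to at most $d\kappa\max\mathbb E_i\tau$, where the maximum is over $i$ and all realizations. The right side averages to at least $0.48(\log\Gamma-1)$. This is at least $c\log(b/\delta)$, because $b/\delta\ge100$. ∎

## C Technical Lemmas

**Lemma 14 (Dvoretzky–Kiefer–Wolfowitz Inequality; Massart, 1990).** *If $H$ is the empirical CDF of $n$ independent draws from $F$, then $\mathbb P(\|H-F\|>t)\le2e^{-2nt^2}$ for all $t>0$.*

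**Lemma 15 (Empirical Binomial Bound).** *Let $n\hat m\sim\mathrm{Bin}(n,m)$ and $\lambda>0$. With probability at least $1-2e^{-\lambda}$,*
$$|\hat m-m|\le\sqrt{2\hat m\lambda/n}+2\lambda/n.$$

*Proof.* By the Chernoff bound, the Bernoulli relative entropy satisfies $\mathrm{kl}(\hat m,m)\le\lambda/n$ with the stated probability. Also, $\mathrm{kl}(\hat m,m)\ge(\hat m-m)^2/(2\max\{\hat m,m\})$. So $t=|\hat m-m|$ satisfies $t^2\le2\lambda(\hat m+t)/n$, which gives the bound. ∎

**Lemma 16 (Monotone Integrands).** *If $\varphi:\mathbb R\to[0,1]$ is nondecreasing and $F,H$ are CDFs, then $|\int\varphi\,dF-\int\varphi\,dH|\le\|F-H\|$.*

*Proof.* Write $\varphi=\int_0^1\mathbb I(\varphi>t)\,dt$. Each set $\{\varphi>t\}$ is a half-line, the empty set or $\mathbb R$. Its masses under $F$ and $H$ therefore differ by at most $\|F-H\|$. ∎

## D Limitations

1. The bounds are minimax. They do not describe the savings available on easy instances.
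2. We have not shown that the $\log\log(1/\Delta)$ term in Corollary 10 is necessary when $K$ is much smaller than $1/\Delta$.
3. The constants and the powers of $\Lambda$ were chosen to keep the proofs short. As written, `OEA` improves on uniform sampling only for very large $K$, and we report no experiments.
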